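# On the Optimality of Combining Wavelet Transforms With Adaptive Scalar Quantization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Cohen, Daubechies, Guleryuz, and Orchard showed that wavelet coders built from scalar quantizers and entropy coders attain distortion $O(R^{-2r})$ with $R$ bits, for one-dimensional piecewise-smooth processes and for classes with good tree approximations. We determine when this architecture is optimal without any structural hypothesis on the source. Our coders compare single coefficients with adaptively chosen thresholds and entropy-code the answers. Take an unconditional basis of $L^p([0,1]^d)$ with $1<p\le2$, and any process with a finite $p$th moment. A coder of this kind, designed for the process, uses rate $(1+\delta)R$ and attains Shannon's distortion at rate $R$, up to a factor that depends only on $\delta$, $p$, and the unconditionality constant. For $2<p<\infty$ this is false in every basis, and even the decay exponent can be lost. For $p=2$ and orthonormal bases we find the sharp tradeoff: a rate factor $a>1$ and a distortion factor $b>1$ can be guaranteed for all processes if $(a-1)(b-1)$ exceeds an absolute constant, and cannot if it is below another. An application covers piecewise-smooth fields with Hölder edges in any dimension $d\ge2$. The coders use shared randomness and are not claimed to be computationally efficient.**

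***Index Terms*—Nonlinear approximation, rate-distortion, scalar quantization, transform coding, unconditional bases, wavelets.**

## I. Introduction

A transform coder expands a signal in a fixed basis, quantizes the coefficients one at a time, and compresses the resulting symbols losslessly. Its performance is usually analyzed through nonlinear approximation. One shows that $N$ coefficients suffice for a given accuracy, and then that their values and addresses cost about $N$ bits.

Cohen, Daubechies, Guleryuz, and Orchard [1] carried out this program for wavelets. They obtained a mean-square error

$$D\le CR^{-2r} \tag{1}$$

with $R$ bits for a one-dimensional piecewise-smooth model. They proved the same bound for every class or process whose tree of coefficients above $\varepsilon$ has size $O(\varepsilon^{-2/(1+2r)})$ [1, Propositions 9–11]. They also pointed out the difficulty of treating the piecewise-smooth model in several variables.

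Later work has proceeded model by model. Tree coders attain the order of the Kolmogorov entropy of Besov balls in $L^p$ metrics [2]. On Besov bodies, vector quantization of each level gives the leading constant in $L^2$ [3, Sec. 3.2.2]. For images with smooth edges, the squared $N$-term wavelet error is in general only of order $1/N$, and standard wavelet coders are suboptimal [4]. Optimal or nearly optimal rates have been reached there by fitting geometric atoms to the image [5], [6].

We ask whether the architecture of [1] needs a sparsity hypothesis at all. We know of two earlier results that apply to arbitrary sources.

The first is due to Ziv [7]: dithered scalar quantization with entropy coding is within $0.754$ bit per coordinate of the best vector quantizer. This bound gives no information when the relevant coefficients far outnumber the available bits, which is the situation in (1).

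The second comes from explainable clustering [8]. Makarychev and Shan [9] replace any $k$-point Euclidean codebook by a tree of single-coordinate comparisons with $(1+\delta)k$ leaves on average. The squared error grows by a factor $O(\delta^{-1}\log^2k\,\log\log k)$. With $k=2^R$, this loses a factor of order $R^2\log R$ in (1).

Let $D(R)$ be Shannon's distortion-rate function of a process for the distortion $\|f-\hat f\|_{L^p}^p$. Let $D_T(R)$ be the best distortion of coders that use only adaptive comparisons of single coefficients with thresholds. Our main result is a dichotomy. In every unconditional basis of $L^p$ with $1<p\le2$, every process with a finite $p$th moment satisfies

$$D(R)\le D_T(R),\qquad D_T((1+\delta)R)\le C_\delta\,D(R)\qquad(R>0,\ 0<\delta\le1), \tag{2}$$

where $C_\delta$ depends on neither the process nor $R$. Thus a wavelet coder of this type attains (1) *if and only if some coder does*. For $2<p<\infty$, in contrast, every basis admits a process with $D(R)=O(R^{-s})$ and $D_T(R)\ge cR^{-s+\eta}$ for some $\eta>0$.

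In the setting of [1], with $p=2$ and an orthonormal basis, we prove more precisely that

$$D_T((1+\delta)R)\le\frac{576}{\delta}D(R),\qquad D_T\Big(\frac{384}{\delta}R\Big)\le(1+\delta)D(R). \tag{3}$$

Neither factor $1/\delta$ can be improved in order.

Several ingredients are borrowed. Thresholds whose squared distance from a median is uniformly distributed are used in [9]. Multiplicative reweighting of candidates after unreliable answers goes back to [10], [11]. Our use of the current mean-square error as the rate at which bits are spent is analogous to the Gaussian identity of [12].

Two further devices give the results above. First, a comparison is made with probability inversely proportional to the cost of its rare answer. This controls the addressing bits without any tree structure. Second, for $p<2$ comparisons are drawn in random lists and ordered greedily, so that finding the first positive answer in a list costs about one bit on average.

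The sections are arranged as follows. Section II defines the coders. Section III constructs a coder that competes with an arbitrary dictionary on each individual function. Section IV derives (2) and treats compact classes and piecewise-smooth fields. Section V gives the counterexample for $p>2$. Section VI proves (3) and its converse, and Section VII discusses limitations.

We use the following conventions.

- Rates and distortions are totals, and are not normalized per coefficient.
- We write $\log$ for the base-2 logarithm. Rates are in bits, except in Section VI.
- The norm $\|\cdot\|$ is that of the real space $L^p=L^p([0,1]^d)$. A *process* is a random element $f$ of $L^p$ with $E\|f\|^p<\infty$.
- We use without further reference the chain rule and the data-processing, Fano, and Pinsker inequalities [16], as well as Hoeffding's inequality.

## II. Threshold Coders

### A. Rate and Distortion

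Let $(\psi_i)_{i\ge1}$ be a Schauder basis of $L^p$, $1<p<\infty$, with coefficients $c_i(f)$.

*Definition 1:* A *test* asks whether one coefficient $c_i(f)$ lies in a given half-line. A *threshold coder* is a finite binary tree with a test at each internal node and a reconstruction $\hat f\in L^p$ at each leaf. The tree may depend on a *dither* $U$, which is independent of $f$ and known to both encoder and decoder. If $M$ is the leaf reached by $f$, the *rate* is $H(M|U)$.

A prefix code for $M$ attains this rate to within one bit. Scalar quantization of finitely many coefficients, followed by any lossless code, is a threshold coder. The definition also lets a quantizer depend on earlier outputs, as in [17], and lets a coefficient be refined in several passes.

For a process $f$, set

$$D(R)=\inf\{E\|f-Y\|^p:\ I(f;Y)\le R\},$$

where $Y$ ranges over random elements of $L^p$ jointly distributed with $f$. Let $D_T(R)$ be the infimum of $E\|f-\hat f\|^p$ over threshold coders of rate at most $R$. Since $I(f;\hat f)\le H(M|U)$, we have $D\le D_T$. The dither can choose between two coders, so $D_T$ is convex as well as nonincreasing.

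### B. The Square Function and Truncation

Suppose that the basis is unconditional, and put

$$\|f\|_*^p=\int\Big(\sum_i c_i(f)^2\psi_i(\xi)^2\Big)^{p/2}d\xi .$$

By Khintchine's inequality [14], there is a constant $K$, depending only on $p$ and the unconditionality constant, such that

$$K^{-1}\|f\|_*^p\le\|f\|^p\le K\|f\|_*^p. \tag{4}$$

The usual compactly supported orthonormal wavelet bases are unconditional for $1<p<\infty$ [15]. For $p=2$ and any orthonormal basis, $K=1$.

Let $\Pi_nf$ be obtained by keeping the first $n$ coefficients and clipping each of them to $[-n,n]$. We identify it with a point of $[-n,n]^n$. The map $\Pi_n$ is a contraction for $\|\cdot\|_*$, and $\|f-\Pi_nf\|_*$ decreases to $0$. Consequently $E\|f-\Pi_nf\|^p\to0$ for every process. A test on an index $i\le n$ with threshold in $(-n,n)$ gives the same answer for $f$ and for $\Pi_nf$.

## III. Coding Individual Functions Against a Dictionary

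In this section $1<p\le2$ and the basis is unconditional. A *dictionary* is a countable family $G$ of elements of $L^p$, with positive weights $\pi(g)$ that sum to $1$. Fix $n$ and $0<\theta\le1/8$, and write $x=\Pi_nf$ and $y_g=\Pi_ng$.

Encoder and decoder maintain positive weights $w$ on $G$ that sum to $1$. Initially $w=\pi$. For $A\subset\mathbb R^n$, let $w(A)$ be the total weight of those $g$ with $y_g\in A$. Let $m_i$ be the smallest $w$-median of the $i$th coordinate of $y_g$. For $i\le n$ and $t\in(-n,n)\setminus\{m_i\}$, define

$$E(i,t)=\{z:z_i>t\}\ \text{ if }t>m_i,\qquad E(i,t)=\{z:z_i<t\}\ \text{ if }t<m_i .$$

Each of these sets has weight at most $1/2$.

### A. Finding the First Hit in a List

Given a finite list of sets $E(i,t)$, the coder performs four steps.

*Step 1: Ordering.* Select $E_1,E_2,\dots$ from the list, each time maximizing the weight of $A_k=E_k\setminus\bigcup_{j<k}E_j$. Stop when this maximum is zero. The numbers $\ell_k=\log(1/w(A_k))$ then satisfy $1\le\ell_1\le\ell_2\le\cdots$.

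*Step 2: Testing.* Draw $V$ uniformly from $(0,1)$, and retain the indexes $k$ with $\ell_k\le1/V$. They form an initial segment, and $k$ is retained with probability $1/\ell_k$. Test the retained sets in order until one contains $x$. The outcome is that index, or $0$ if there is none. Let $A_0$ be the complement of the union of the retained sets. Outcome $k$ occurs exactly when $k$ is retained and $x\in A_k$, and outcome $0$ exactly when $x\in A_0$.

*Step 3: Entropy coding.* Use the probabilities

$$P(k)=(1-\theta)w(A_k)\quad(k\ge1),\qquad P(0)=\theta+(1-\theta)w(A_0),$$

which sum to $1$ over the possible outcomes. The *cost* of the step is $\log(1/P(\text{outcome}))$.

*Step 4: Updating.* If $A$ is the cell of the outcome, replace $w$ by

$$w'=\theta w+(1-\theta)\,w(\,\cdot\mid A).$$

If $w(A)=0$, put $w'=w$. The *gain* of $g$ is $\log(w'(g)/w(g))$.

*Proposition 1:* Fix $x$, $g$, and the list. Let $\chi_{\rm hit}$ be the indicator that some member of the list contains $x$. Let $\chi_{\rm sep}$ be the indicator that some member contains exactly one of $x$ and $y_g$. The cost $L$ and the gain $\Gamma$ of $g$, averaged over $V$, satisfy

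$$(1-3\theta)L\le\Gamma+\kappa\,\chi_{\rm sep},\qquad \chi_{\rm hit}\le L+\chi_{\rm sep}, \tag{5}$$

where $\kappa=2\log(2/\theta)$.

*Proof:* Since $\log(1/(1-\theta))\le2\theta$ and $\ell_k\ge1$, an outcome $k\ge1$ costs between $\ell_k$ and $(1+2\theta)\ell_k$. Outcome $0$ costs at most $\log(1/w(A_0))$, and also at most $\log(1/\theta)$.

Suppose that $\chi_{\rm sep}=1$. The point $x$ belongs to at most one $A_k$ with $k\ge1$, and this index is retained with probability $1/\ell_k$. Hence $L\le2+\log(1/\theta)$. Also $\Gamma\ge\log\theta$. Both inequalities follow.

Suppose that $\chi_{\rm sep}=0$. Then $x$ and $y_g$ lie in the same cell $A$ for every $V$. By concavity of the logarithm, the gain is

$$\log\Big(\theta+\frac{1-\theta}{w(A)}\Big)\ge(1-\theta)\log\frac1{w(A)}.$$

This is at least $(1-\theta)/(1+2\theta)\ge1-3\theta$ times the cost, which proves the first inequality.

If also $\chi_{\rm hit}=1$, then $y_g$ lies in a member of the list. Since $w(g)>0$, the greedy ordering covers $y_g$. So $x$ and $y_g$ lie in some $A_k$ with $k\ge1$, and $L\ge\ell_k\cdot(1/\ell_k)=1$. □

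### B. Drawing the List

Put $\gamma=p/2\le1$. On $\mathcal T=\{1,\dots,n\}\times(-n,n)$, define for $\xi\in[0,1]^d$ the measure

$$\Lambda_\xi(\{i\}\times dt)=2|t-m_i|\,\psi_i(\xi)^2\,dt .$$

The integral $\int\Lambda_\xi(\mathcal T)^\gamma d\xi$ is at most $Z_n=(2n)^p\int(\sum_{i\le n}\psi_i^2)^\gamma<\infty$. Fix $\tau\le1/Z_n$.

Because $\gamma\le1$, the function $1-(1-z)^\gamma$ is the probability generating function of a positive integer $\nu$. This is Sibuya's distribution [13]. For $p=2$ we have $\nu=1$.

A *round* uses fresh dither and proceeds as follows. With subprobability density $\tau\Lambda_\xi(\mathcal T)^\gamma$, choose $\xi$. Then draw $\nu$, and draw $\nu$ independent pairs $(i,t)$ from $\Lambda_\xi/\Lambda_\xi(\mathcal T)$. Apply Steps 1–4 to the corresponding sets. With the remaining probability, do nothing.

The generating function of $\nu$ shows that, for measurable $S\subset\mathcal T$,

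$$\Pr(\text{some drawn pair lies in }S)=\tau\int\Lambda_\xi(S)^\gamma\,d\xi. \tag{6}$$

Fix $g$, write $y=y_g$, and set

$$u(\xi)^2=\sum_i(x_i-m_i)^2\psi_i(\xi)^2,\qquad v(\xi)^2=\sum_i(x_i-y_i)^2\psi_i(\xi)^2 .$$

Let $a=\int u^p=\|x-m\|_*^p$ and $b=\int v^p=\|x-y\|_*^p$. The pairs with $x\in E(i,t)$ have $\Lambda_\xi$-measure $u(\xi)^2$. By (6), $E\chi_{\rm hit}=\tau a$.

The integral of $2|t-m_i|$ between $x_i$ and $y_i$ is at most $2|x_i-m_i||x_i-y_i|+|x_i-y_i|^2$. So the pairs that separate $x$ from $y$ have measure at most $2uv+v^2$. Subadditivity of $z^\gamma$ and the Schwarz inequality give

$$E\chi_{\rm sep}\le\tau\big(2\sqrt{ab}+b\big)\le\tau(\eta a+2b/\eta)\qquad(0<\eta\le1). \tag{7}$$

Now let $L$ and $\Gamma$ denote the expected cost and gain of a round, given the past. The second inequality of (5), with $\eta=1/2$ in (7), yields

$$\tau a\le2L+8\tau b. \tag{8}$$

Substituting (8) into (7) gives $E\chi_{\rm sep}\le2\eta L+4\tau b/\eta$ for $\eta\le1/2$. Take $\eta=\theta/(2\kappa)$ in the first inequality of (5). We obtain

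$$(1-4\theta)L\le\Gamma+\frac{8\kappa^2}{\theta}\tau b. \tag{9}$$

### C. The Complete Coder

Given $T>0$ and $0<\delta\le1$, put $\theta=\delta/8$. Run $\bar k\ge TZ_n$ rounds with $\tau=T/\bar k$. The decoder outputs the average $\hat f$ of the median vectors used in the rounds.

Let $\mathcal L(f)$ be the total cost, averaged over the dither. For fixed dither, the products of the probabilities in Step 3 form a probability distribution on the leaves. Hence there is a prefix code with expected length at most $\mathcal L(f)+1$ for every $f$. For a random $f$, we also have $H(M|U)\le E\mathcal L(f)$.

*Proposition 2:* Let $1<p\le2$, and let the basis satisfy (4). For every $f\in L^p$ and every probability distribution $\rho$ on $G$, put

$$\Delta=\sum_g\rho(g)\|f-g\|^p,\qquad {\rm KL}=\sum_g\rho(g)\log\frac{\rho(g)}{\pi(g)} .$$

The coder above, which does not depend on $f$ or $\rho$, satisfies

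$$\mathcal L(f)\le(1+\delta)\big({\rm KL}+A_\delta KT\Delta\big), \tag{10}$$

$$E\|\Pi_nf-\hat f\|^p\le\frac{2K\mathcal L(f)}{T}+8K^2\Delta, \tag{11}$$

where $A_\delta=256\,\delta^{-1}\log^2(16/\delta)$.

*Proof:* The gains of $g$ add up to $\log(w_{\rm final}(g)/\pi(g))$. The $\rho$-average of this quantity is at most ${\rm KL}$, because the relative entropy of $\rho$ with respect to $w_{\rm final}$ is nonnegative. The $\rho$-average of $b$ is at most $K\Delta$.

Sum (9) over the rounds and average over $\rho$. Since $8\kappa^2/\theta=A_\delta$ and $(1-4\theta)^{-1}\le1+\delta$, this gives (10). Summing (8), and using convexity of $\|\cdot\|_*^p$ together with (4), gives (11). □

Neither bound depends on $n$. The truncation error can therefore be made arbitrarily small without increasing the bound on the rate.

## IV. From Dictionaries to Rate-Distortion Estimates

### A. General Processes

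*Proposition 3:* Let $1<p\le2$, and let the basis satisfy (4). For every process, every $R>0$, and every $0<\delta\le1$,

$$D_T((1+\delta)R)\le CK^2\,\delta^{-2}\log^2(2/\delta)\,D(R), \tag{12}$$

where $C$ is an absolute constant. In particular, for every $s>0$, $D_T(R)=O(R^{-s})$ if and only if $D(R)=O(R^{-s})$.

*Proof:* Let $D>D(R)$, and choose $Y$ with $I(f;Y)\le R$ and $E\|f-Y\|^p<D$. Replace $Y$ by a sufficiently close finite-valued function of $Y$. Both inequalities are preserved.

Let $G$ be the support of $Y$, let $\pi$ be its law, and let $\rho$ be its conditional law given $f$. Then $E\,{\rm KL}=I(f;Y)\le R$ and $E\Delta<D$. Apply Proposition 2 with $\delta'=\delta/3$ and

$$T=\frac{\delta'R}{A_{\delta'}KD}.$$

The rate is at most $(1+\delta')^2R\le(1+\delta)R$, and

$$E\|\Pi_nf-\hat f\|^p\le K^2\Big(\frac{4A_{\delta'}}{\delta'}+8\Big)D .$$

Let $n\to\infty$, using Minkowski's inequality, and then let $D\downarrow D(R)$. □

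The dither can be fixed at the cost of a factor $2$ in both rate and distortion. Indeed, divide the conditional rate and the conditional distortion by their respective means. The sum of the two ratios has mean $2$, so it is at most $2$ for some value of $U$.

### B. Compact Classes

Let $\mathcal K\subset L^p$ be compact, with an $\varepsilon$-net of $2^{H}$ points. Use the net as the dictionary, with uniform weights. Take $\delta=1$ and $T=(H+1)/\varepsilon^p$. By Dini's theorem, we can choose $n$ so that $\|f-\Pi_nf\|\le\varepsilon$ on $\mathcal K$. Proposition 2 then gives expected length $O(H+1)$ and expected distortion $O(\varepsilon^p)$ for every $f\in\mathcal K$.

A short header makes both bounds deterministic. First round the coordinates of $\Pi_nf$ to a grid fine enough to add an error of at most $\varepsilon$. Rounding is monotone, so a test on a rounded coefficient is still a test. Let $Q$ be the number of rounded vectors that arise.

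For each such vector, Markov's inequality shows that both bounds hold, up to a factor $4$, with probability at least $1/2$ over the dither. By a union bound, some fixed list of $\lfloor\log Q\rfloor+1$ dithers contains a successful one for every vector. The encoder sends its index.

For the Besov balls of [1, Proposition 10], both $n$ and the inverse grid spacing can be polynomial in $1/\varepsilon$. The header then has $O(\log(1/\varepsilon))$ bits.

### C. Piecewise-Smooth Fields in Several Variables

Let $d\ge2$ and $r,\alpha,A>0$. Fix orthonormal wavelet bases on $[0,1]^d$ and $[0,1]^{d-1}$, the latter with more than $\alpha$ vanishing moments. Let $P_j$ be the projection onto the levels up to $j$. Consider the following model.

- A random integer $L\ge0$ satisfies $E2^L<\infty$. For example, $L$ may be Poisson.
- There are $L$ random surfaces. Each is the graph, over a coordinate hyperplane, of a function $\gamma_l$ with $\|\gamma_l\|_{C^\alpha}\le A$. The vector $\sigma(\xi)\in\{0,1\}^L$ records the side of each surface on which $\xi$ lies.
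- The signal is $f(\xi)=f_{\sigma(\xi)}(\xi)$, where the random fields $f_\sigma$ satisfy $|f_\sigma|\le A$ and $E\big[\|f_\sigma-P_jf_\sigma\|_{L^2}^2\,\big|\,L\big]\le A2^{-2rj}$.

The surfaces may cross, and no independence is assumed. The last condition is the approximation estimate that [1, Proposition 2] derives from a $C^{2r}$ autocorrelation function.

*Proposition 4:* Let $1<p\le2$, let the basis be unconditional, and put

$$\beta=\min\Big\{\frac{pr}{d},\ \frac{\alpha}{d-1}\Big\}.$$

There is a dictionary, independent of $r$, $\alpha$, $A$, and the law of $f$, with the following property. For each process in the model there is a constant $C$ such that, for every $N\ge1$, the coder of Section III with suitable $T$ and $n$ has average length at most $CN$ and distortion at most $CN^{-\beta}$.

*Proof:* We first describe a reference code. Let $\phi$ be a bounded random function on $[0,1]^m$ with $E\|\phi-P_j\phi\|_{L^2}^2=O(2^{-2sj})$. Round its coefficients up to level $J$ to multiples of $2^{-\lceil J(s+m/2)\rceil}$. Encode each resulting integer $z$ with $O(1+\log(1+|z|))$ bits, and put $J$ and the step size in a header.

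The mean-square error is $O(2^{-2sJ})$. At level $j$, the average of $Ez^2$ is $O(2^{(J-j)(2s+m)})$. By Jensen's inequality, this level costs $O(2^{jm}(1+J-j))$ bits on average. The total is $O(2^{Jm})$.

Encode $L$ and the directions of the surfaces. Then encode every $f_\sigma$ and every $\gamma_l$ by the reference code, with $2^{Jm}$ of order $N$ in each case. This is a prefix code of expected length $O(N)$, since $E2^L<\infty$. It describes the function $g(\xi)=\tilde f_{\tilde\sigma(\xi)}(\xi)$ assembled from the decoded fields and surfaces.

Pointwise,

$$|f-g|^p\le2(2A)^p\,1_{\{\sigma\ne\tilde\sigma\}}+2\sum_\sigma|f_\sigma-\tilde f_\sigma|^p .$$

The set $\{\sigma\ne\tilde\sigma\}$ has measure at most $\sum_l\|\gamma_l-\tilde\gamma_l\|_{L^1}$. Hence $E\|f-g\|^p=O(N^{-\beta})$.

Take as dictionary all outputs of this code, over all headers, with weights proportional to $2^{-\text{length}}$. Apply Proposition 2 with $\rho$ concentrated at $g$, with $\delta=1$, with $T=N^{1+\beta}$, and with $n$ large. □

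For $d=p=2$ the distortion is $O(R^{-\min(r,\alpha)})$. This exponent is familiar from geometric coding [5], [6]. Here it is attained, without logarithmic factors, by an encoder that only tests individual wavelet coefficients. When $r,\alpha>1$, it improves on the order $1/N$ of nonlinear wavelet approximation of edges.

## V. The Failure of Threshold Coding for $p>2$

Formula (6) required $p\le2$. We now show that this restriction is inherent. For $p>2$, rare dense blocks of coefficients can dominate the error, while each test on a block is dominated by sparse noise.

*Proposition 5:* Let $2<p<\infty$ and $s>0$, and let $(\psi_i)$ be any Schauder basis of $L^p$. There are a process and constants $c,C,\eta>0$ such that

$$D(R)\le CR^{-s}\quad\text{and}\quad D_T(R)\ge cR^{-s+\eta}\qquad\text{for all }R\ge1 .$$

*Proof:* Define $\sigma>0$ by $p/2-1-\sigma=\sigma s/2$. For each $n=4,8,16,\dots$, put

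$$t=n^{\lceil p\rceil},\qquad B=2nt,\qquad \varphi=n^{-1-\sigma},\qquad F=tn^{-\sigma/2}.$$

Both $t$ and $F$ increase geometrically along this sequence. We construct one layer of the process for each $n$.

*Step 1: A random array.* Let $x\in\{0,1\}^{B\times n}$ have rows $x_1,\dots,x_B$. Flag each row independently with probability $\varphi$. Independently of the flags, draw positions $I=(I_1,\dots,I_B)\in\{1,\dots,n\}^B$. A flagged row consists entirely of ones. An unflagged row $b$ has a single one, in position $I_b$.

Write $P_0$ for the law of the array when $I$ is uniform. For the actual law $P$, draw $I$ uniformly from a fixed list of $\lceil nBe^{2t}\rceil$ vectors. The list is chosen so that

$$P(I\in S)\le P_0(I\in S)+e^{-t}\quad\text{for every product set }S. \tag{13}$$

Such a list exists. There are at most $2^{nB}$ product sets, and by Hoeffding's inequality a random list violates (13) for a given set with probability at most $e^{-2nB}$.

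The entropy of $I$ is $O(t)$. The entropy of the flags is $O(tn^{-\sigma}\log n)=O(F)$.

*Step 2: Embedding in the basis.* Divide the cube into $B$ equal slabs along the first coordinate. The product of the indicator of a slab with the $l$th Rademacher function of that coordinate tends weakly to $0$ as $l\to\infty$. For large $l$, it is therefore arbitrarily close to a finite combination of basis vectors whose indexes exceed any prescribed bound.

Choose such combinations $v_{bj}$ successively, with $n$ distinct high-order Rademacher functions in each slab $b$. This is the standard gliding-hump construction [14]. We can make their index sets pairwise disjoint, within each layer and between layers. If the approximations are close enough, Khintchine's inequality gives

$$\Big\|\sum_{b,j}z_{bj}v_{bj}\Big\|^p\asymp\frac1B\sum_b\|z_b\|_{\ell^2}^p \tag{14}$$

for all real arrays $z$, with constants depending only on $p$.

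Define $f_n=t^{-s/p}\sum_{b,j}x_{bj}v_{bj}$. Take the layers independent, and let $f=\sum_nf_n$. By (14),

$$E\|f_n\|^p\le Ct^{-s}(1+\varphi n^{p/2})\le2CF^{-s}.$$

So the series converges and defines a process.

*Step 3: Upper bound.* Given only the flags, a layer can be reconstructed with distortion $O(t^{-s})$, by setting the unflagged rows to zero. For $\varrho\ge1$, describe completely the layers with $t\le\varrho$. Describe only the flags of the layers with $F\le\varrho<t$, and omit the other layers.

This description has entropy $O(\varrho)$. Minkowski's inequality and summation of two geometric series give distortion $O(\varrho^{-s})$. Thus $D(R)\le CR^{-s}$.

*Step 4: Lower bound.* Consider a threshold coder of rate at most $R$, and take the first layer with $t\ge4R$. Then $t\asymp R$. Condition on the dither and on all the other layers. The conditional entropy of the leaf is still at most $R$.

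Since the index sets are disjoint, every test now either has a fixed answer or reveals one entry $x_{bj}$. Call a row *inspected* at a leaf if one of its entries is revealed on the path to that leaf.

Under $P_0$ the rows are independent, and each entry equals $1$ with probability between $1/n$ and $1/2$. A leaf with at least $B/2$ inspected rows therefore has $P_0$-probability at most $(1-1/n)^{B/2}\le e^{-t}$.

Given the flags, the event of reaching a leaf is a product set in $I$. By (13), such a leaf has $P$-probability at most $2e^{-t}\le2^{-t}$. These leaves consequently have total probability at most $R/t\le1/4$, on average over the conditioning.

Condition further on the leaf, on $I$, and on the flags of the inspected rows. The remaining flags are still independent, each with probability $\varphi$. Resample them to obtain a process $f'$ that has the same law as $f$ and reaches the same leaf. By (14),

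$$2^pE\|f-\hat f\|^p\ge E\|f-f'\|^p\ge c\,t^{-s}\varphi(1-\varphi)(n-1)^{p/2}\ge c'F^{-s}.$$

Finally, $F^{-s}=t^{-s+\eta}$ with $\eta=\sigma s/(2\lceil p\rceil)$. □

Propositions 3 and 5 together give the dichotomy. For an unconditional basis of $L^p$, $1<p<\infty$, constants $a,b$ such that $D_T(aR)\le bD(R)$ for all processes and all $R>0$ exist exactly when $p\le2$.

## VI. The Price of Threshold Coding in Mean Square

We return to the setting of [1], with $p=2$ and an orthonormal basis. Entropies in this section are in nats, and $h$ is the binary entropy function. The results compare rates by ratios, so they do not depend on the unit.

*Proposition 6:* For every process, every $R>0$, and every $0<\delta\le1$, both inequalities in (3) hold.

*Proposition 7:* There are absolute constants $c,\delta_0>0$ with the following property. For each $0<\delta\le\delta_0$, there are a process and a rate $R$ with

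$$D_T((1+\delta)R)>c\,\delta^{-1}D(R),$$

and there are a process and a rate $R$ with

$$D_T(cR/\delta)>(1+\delta)D(R).$$

These statements give the tradeoff announced in the abstract. Let $a,b>1$. If $(a-1)(b-1)\ge576^2$, apply Proposition 6 with $\delta=\min(1,a-1,b-1)$ to get $D_T(aR)\le bD(R)$ for all processes. If $(a-1)(b-1)$ is below a small absolute constant, apply Proposition 7 with $\delta=\min(a-1,b-1)$ to get a counterexample.

### A. Tests on a Single Coefficient

Let $X$ be a bounded real random variable with variance $V$ and median $m$, and put $s^2=E(X-m)^2$. Define

$$q(t)=\min\{P(X>t),P(X\le t)\},\qquad \ell(t)=\frac{h(q(t))}{q(t)},\qquad \lambda(t)=\frac{|t-m|+s}{\ell(t)},$$

with $\lambda=0$ where $q=0$. Let $b_t=1_{\{X>t\}}$. For any random variable $Y$ jointly distributed with $X$, put

$$J=\int H(b_t)\lambda(t)\,dt,\qquad W=\int H(b_t|Y)\lambda(t)\,dt,\qquad \varepsilon^2=E\,{\rm Var}(X|Y).$$

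*Proposition 8:* We have

$$V/2\le J\le3V,\qquad W\le\varepsilon\sqrt{72J},\qquad J-W\ge(V-\varepsilon^2)/64. \tag{15}$$

*Proof:* We may assume that $V>0$. Write $v=|t-m|$, and note that

$$\ell\ge4/3,\qquad \ln(1/q)\le\ell\le\ln(e/q).$$

Integration gives $J=s^2/2+sE|X-m|$, which lies in $[s^2/2,3s^2/2]$. Since $V\le s^2\le2V$, the first assertion follows.

*Bound on $W$.* If $\varepsilon=0$, then $W=0$, so assume $\varepsilon>0$. Given $Y$, let $\mu$ and $\sigma^2$ be the mean and variance of $X$. Let $G(t)$ be the smaller of the two conditional probabilities of $b_t$. Then $\int|t-\mu|G\,dt\le\sigma^2/2$. For every $z>0$,

$$h(G)\le G\ln(e/G)\le G\ln(1/z)+z. \tag{16}$$

Taking $z=e^{-2|t-\mu|/\sigma}$ gives $\int h(G)\,dt\le2\sigma$. This bound is trivial if $\sigma=0$.

For each $t$, either $v\le2|\mu-m|$ or $v\le2|t-\mu|$. The term $s/\ell$ of $\lambda$, together with the term $v/\ell$ in the first case, contributes to $W$ at most

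$$E\big[\tfrac34(s+2|\mu-m|)\,2\sigma\big]\le\tfrac92s\varepsilon .$$

In the second case, use (16) with $z=\zeta q$, where $\zeta=\varepsilon^2/s^2\le1$. This gives

$$\frac{v\,h(G)}{\ell}\le2|t-\mu|\,G\Big(1+\tfrac34\ln\frac1\zeta\Big)+\tfrac34\zeta\,qv .$$

Since $\int qv\,dt=s^2/2$, the contribution of this case is at most

$$\varepsilon^2\Big(\tfrac{11}8+\tfrac32\ln\frac s\varepsilon\Big)\le\tfrac32s\varepsilon .$$

Thus $W\le6s\varepsilon\le\varepsilon\sqrt{72J}$.

*Bound on $J-W$.* Let $F(t)$ be the conditional probability, given $Y$, of the answer whose unconditional probability is $q(t)$. Then $J-W=E\int d(F\|q)\lambda\,dt$, where $d$ is the binary relative entropy. For every real $\vartheta$,

$$d(F\|q)\ge F\ln(F/q)-F+q\ge\vartheta(F-q)-\tfrac12q\,\vartheta^2e^{|\vartheta|}. \tag{17}$$

Put $\Delta=|\mu-EX|$, so that $\Delta\le\int|F-q|\,dt$. For $\alpha\ge0$, choose $\vartheta$ with the sign of $F-q$ and with

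$$|\vartheta|=\ell\,\min\{\alpha/(v+s),\,1/2\}.$$

After multiplication by $\lambda$, the first term on the right of (17) integrates to

$$\int|F-q|\min\{\alpha,(v+s)/2\}\,dt\ge\alpha\Delta-4\alpha^2 .$$

For the second term, $\ell\le\ln(e/q)$ gives $q\ell e^{\ell/2}\le4q^{1/4}$, and Chebyshev's inequality gives $q\le4s^2/(v+s)^2$. Its integral is therefore at most

$$2\alpha^2\int\frac{q^{1/4}}{v+s}\,dt\le8\sqrt2\,\alpha^2\le12\alpha^2 .$$

With $\alpha=\Delta/32$ we obtain $\int d(F\|q)\lambda\,dt\ge\Delta^2/64$. Finally, $E\Delta^2=V-\varepsilon^2$. □

### B. The Upper Bounds

*Proof of Proposition 6:* Take $D>D(R)$, and choose $Y$ with $I(f;Y)\le R$ and $E\|f-Y\|^2\le D$. Put $X=\Pi_nf$, so that $E\|X-\Pi_nY\|^2\le D$. It suffices to prove (3) for coding $X$, with $D$ in place of $D(R)$. We can then let $n\to\infty$ and $D\downarrow D(R)$.

In each round, form the density $\lambda_i$ of Section VI-A from the conditional law of $X_i$, given all previous dither and answers. We have $\sum_i\int\lambda_i\le6n^3$. Fix $\tau\le1/(6n^3)$. Choose a pair $(i,t)$ with subprobability density $\tau\lambda_i(t)$, and test whether $X_i>t$. The decoder uses the conditional mean.

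Let $B_k$ and $V_k$ be the rate and distortion after $k$ rounds. Let $J_k$ and $W_k$ be the expected sums over $i$ of $J$ and $W$ in the next round. The chain rule and data processing give

$$B_k=\tau\sum_{l<k}J_l,\qquad \tau\sum_{l<k}(J_l-W_l)=I(\text{answers};Y\mid U)\le R .$$

In every round, the expected sum of the quantities $\varepsilon^2$ is at most $D$. By (15) and the Schwarz inequality, $V_l/2\le J_l\le3V_l$ and

$$B_k\le R+\tau\sum_{l<k}\sqrt{72DJ_l},\qquad \tau\sum_{l<k}(V_l-D)\le64R. \tag{18}$$

For the second inequality in (3), choose $k$ and $\tau$ with $k\tau=64R/(\delta D)$. Since $V_l$ is nonincreasing, (18) gives $V_k\le(1+\delta)D$. It also gives

$$B_k\le3(k\tau D+64R)\le384R/\delta .$$

For the first inequality in (3), fix $\omega>0$ and put $\Phi=\inf_k(B_k+\omega V_k)$. Interpolate $B_k$ linearly to a function $B(u)$ with $B(k\tau)=B_k$. By (18),

$$B(u)\le R+\sqrt{72D}\int_0^u\sqrt{B'} .$$

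While $B<\Phi$, the definition of $\Phi$ gives $B'\ge(\Phi-B)/(2\omega)$. Hence $B$ reaches $\Phi$ or tends to it. On this interval,

$$\sqrt{B'}\le\sqrt{2\omega}\,\frac{B'}{\sqrt{\Phi-B}} .$$

Integration yields $\Phi\le R+24\sqrt{\omega D\Phi}$. With $\alpha=\delta/(1+\delta)$, the last term is at most $\alpha\Phi+144\,\omega D/\alpha$. Therefore

$$\Phi\le(1+\delta)R+576\,\omega D/\delta .$$

For the process $X$, we have thus shown that

$$\inf_{r\ge0}\big(r+\omega D_T(r)\big)\le(1+\delta)R+576\,\omega D/\delta\qquad\text{for all }\omega>0 .$$

Choose $\omega$ so that $-1/\omega$ is the slope of a supporting line of the convex function $D_T$ at $(1+\delta)R$. If that slope is zero, let $\omega\to\infty$ instead. This gives $D_T((1+\delta)R)\le576D/\delta$. □

### C. The Lower Bounds

*Proof of Proposition 7:* Both processes have coefficients $X_1,\dots,X_n$, with all other coefficients zero. We delete tests whose answers are determined by the earlier constraints on the same coefficient.

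*First example.* Put $q=\lfloor1/(32\delta)\rfloor\ge6$. Let $n$ be large, and set $N=n^4$ and $R=\ln N$. Choose $N$ codewords in $\{1,\dots,q\}^n$ with two properties:

- Distinct codewords are at distance at least $q\sqrt n/3$.
- The fraction of codewords in any product set differs from the uniform measure of that set by at most $N^{-1/3}$.

Independent uniform codewords have both properties with positive probability. Indeed, Hoeffding's inequality bounds the two failure probabilities by $N^2e^{-n/2592}$ and $2^{qn+1}e^{-2N^{1/3}}$.

Let $Y$ be a uniformly chosen codeword, and let $X=Y+Z$ with $Z$ independent and uniform on $\{0,1\}^n$. Then $D(R)\le n/4$. Write $P_0$ for the law obtained when $Y$ is uniform on all of $\{1,\dots,q\}^n$.

Fix the dither. Each node of the tree corresponds to a box $S$ of integer intervals. Call the node *heavy* if $P(X\in S)\ge N^{-1/4}$. Suppose that its test splits coordinate $i$ between $t$ and $t+1$. Then

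$$P_0(Y_i=t,\ X\in S)\ge P_0(X\in S)/q .$$

Given $Z$, both events are product sets in $Y$. So at a heavy node, for large $n$,

$$P(Y_i=t,\ X\in S)\ge\frac{P(X\in S)}q-2N^{-1/3}\ge\frac{P(X\in S)}{2q}.$$

On the event on the left, the answer is a fair coin even given $Y$. Let $M'$ be the path stopped at its first node that is not heavy, or at its leaf. Summing over heavy internal nodes gives

$$H(M|Y)\ge\frac{H(M')}{2q}\ge\frac R{8q}\,P(\text{the leaf is not heavy}).$$

Let $\hat Y$ be a codeword nearest to the reconstruction minus $(\frac12,\dots,\frac12)$, and put $P_e=P(\hat Y\ne Y)$. There are at most $N^{1/4}$ heavy leaves, so $P(\text{the leaf is heavy})\le P_e+N^{-3/4}$. Together with Fano's inequality, this gives for large $n$

$$H(M)=I(Y;M)+H(M|Y)\ge(1-P_e)\Big(1+\frac1{8q}\Big)R-1 .$$

This inequality is linear in $P_e$, so it can be averaged over the dither. If $H(M|U)\le(1+\delta)R$ and $R\ge32q$, it forces $P_e\ge1/(17q)$.

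When $\hat Y\ne Y$, the reconstruction error is at least $\sqrt n\,(q/6-1/2)\ge q\sqrt n/12$. Therefore

$$D_T((1+\delta)R)\ge\frac{nq}{2448}\ge\frac q{612}D(R).$$

*Second example.* Put $\gamma=\sqrt{2\delta}\le1/2$. Let $Y$ be a fair sign, and let $X_i=YZ_i$, where the $Z_i$ are independent signs of mean $\gamma$, independent of $Y$. With $R=\ln2$, we have $D(R)\le n(1-\gamma^2)$.

Each test reveals a new $X_i$. Its answer has entropy at least $h((1+\gamma)/2)\ge1/2$. It carries at most $\ln2-h((1+\gamma)/2)\le\gamma^2$ nats of information about $Y$. If $Q$ is the expected number of tests, then

$$Q\le2H(M|U),\qquad I(Y;M|U)\le\gamma^2Q .$$

By Pinsker's inequality, $\mu=E[Y|M,U]$ satisfies $E\mu^2\le2\gamma^2Q$. An unrevealed coefficient has conditional variance $1-\gamma^2\mu^2$. The distortion is therefore at least $n-Q-2n\gamma^4Q$.

If $H(M|U)\le R/(8\gamma^2)=R/(16\delta)$ and $n$ is large, this is at least

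$$n(1-\gamma^2/2)>(1+\delta)\,n(1-\gamma^2).$$

This proves the second assertion. □

## VII. Scope, Limitations, and Conclusion

For $1<p\le2$, the sparsity hypotheses behind (1) can be replaced by the condition $D(R)=O(R^{-2r})$, which no coder can avoid. Adaptive tests of single wavelet coefficients then suffice, even for sources on which nonlinear wavelet approximation performs poorly. For $p>2$, no choice of basis gives such a general statement. This does not conflict with the optimality of tree coders on Besov balls in those metrics [2], which concerns particular classes.

The results have three limitations.

- The coders must compute medians and probabilities under a dictionary or a conditional law. This can be very expensive. The coders of [1] and [2] remain much simpler on the classes for which they were designed.
- The coders in Propositions 3 and 6 are designed for the process. The coder in Proposition 2 needs no model of its input, but it competes only with its dictionary.
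- The numerical constants have not been optimized. For $p<2$ we do not know the best dependence on $\delta$ in (12), and we have not treated $p=1$ or $p=\infty$.

A natural next problem is to attain the rate of Proposition 4 with a threshold coder that runs in polynomial time.
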